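# Measured Rényi divergences with a limited number of outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi and Hiai showed that for $\alpha<1$, two-outcome measurements on many copies of two states do not in general attain the regularized measured Rényi $\alpha$-divergence. We determine how much is lost by measuring $n$ copies with only $k$ outcomes, for any two non-orthogonal states in finite dimension and any $\alpha\in(0,1)$. For every $\varepsilon>0$, all large $k$ and all $n$, the loss differs from $\Xi_\alpha n/k^2$ by at most $\varepsilon n/k^2$ plus a constant, where $\Xi_\alpha$ is explicit. For unequal states with equal supports, $\Xi_\alpha$ is positive with one exception, so that order $\sqrt n$ outcomes are necessary and sufficient for a bounded loss. The exception is $\alpha=1/2$ for non-commuting states. There, a number of outcomes depending only on the states attains the fidelity of $n$ copies with exponentially small relative error. Outside this exception, we characterize, for every $k\ge2$ and arbitrary supports, when either regularization of the $k$-outcome divergence equals the regularized measured divergence. We also answer the two questions of Mosonyi and Hiai on strict inequalities between these quantities.

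## I. Introduction

Rényi divergences describe the trade-off between the error probabilities in state discrimination. For two quantum states $\varrho,\sigma$, the largest classical Rényi $\alpha$-divergence that a measurement can extract is the *measured Rényi $\alpha$-divergence* $D_\alpha^{\rm meas}(\varrho\|\sigma)$. For $\alpha\ge1/2$, its regularization $\overline D_\alpha^{\rm meas}$ is the sandwiched Rényi divergence [2, 3, 4].

Mosonyi and Hiai [1] asked whether two-outcome measurements (tests) are enough to reach $\overline D_\alpha^{\rm meas}$, as they are for $\alpha\ge1$. They considered two regularizations $\overline D_\alpha^{\rm test}\le\hat D_\alpha^{\rm test}$ of the test-measured divergence, and proved that for $\alpha\in(0,1)$ both fall short for generic commuting states on at least three points [1, Theorems III.22 and III.43]. This leaves open how many outcomes are needed. It also leaves the non-commuting case open. There, [1] compares $\overline D_\alpha^{\rm test}$ with the Petz-type divergence, which is already strictly larger than $\overline D_\alpha^{\rm meas}$.

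Our main result replaces the strict inequality by a sharp quantitative law, valid for all non-orthogonal states in finite dimension. Let $L_\alpha(n,k)$ be the amount by which the best $k$-outcome measurement on $n$ copies falls short of the best unrestricted one. By symmetry it is enough to take $\alpha\in[1/2,1)$. Put $\psi(\beta):=\log\operatorname{Tr}\big(\varrho^{1/2}\sigma^{(1-\beta)/\beta}\varrho^{1/2}\big)^\beta$ and

$$
\Xi_\alpha:=2\pi^2(1-\alpha)\,\psi''(\alpha)\cdot
\begin{cases}\alpha^2,&\varrho\sigma=\sigma\varrho,\\ (2\alpha-1)^2,&\varrho\sigma\ne\sigma\varrho.\end{cases}\tag{1}
$$

We prove that for every $\varepsilon>0$ there are $k_0$ and $C$, depending on the states, $\alpha$ and $\varepsilon$, such that

$$
\Big|L_\alpha(n,k)-\Xi_\alpha\frac n{k^2}\Big|\le\varepsilon\frac n{k^2}+C,\qquad n\in\mathbb N,\quad k\ge k_0.\tag{2}
$$

Since the last term is bounded, $k$ may grow with $n$ at any speed. If $\Xi_\alpha>0$, the loss stays bounded exactly when $k$ is at least of order $\sqrt n$. If $\Xi_\alpha=0$, we show that a fixed number of outcomes makes the loss exponentially small. The second case includes the fidelity ($\alpha=1/2$) of every non-commuting pair.

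Among earlier results, a formula for $\overline D_\alpha^{\rm test}$ is given in [1] and is related there to a testing problem of Salzmann and Datta [5]. Ji and Regula [6] study the gain in error exponents from a third, inconclusive, outcome. Asymptotics for binary tests that are precise up to constant factors have been obtained in [7, 8]. Classically, a $k^{-2}$ law is known for the fine quantization of a fixed, sufficiently regular pair of densities [9], and reverse data processing inequalities for quantizers are given in [10]. These results do not give (2), in which the pair changes with $n$ and the quantization cells are long.

Our proofs borrow several ideas. Placing quantization points according to a density is standard in the theory of [9]. Pinching by a rounded spectrum is taken from [2, 11], and the classical distribution attached to two states is that of Nussbaum and Szkoła [12]. The measurement in Lemma III.3 is modelled on unambiguous discrimination of two pure states with unequal priors [13].

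Section II collects the notation and four auxiliary estimates. Section III A defines the $k$-outcome divergences, and Section III B proves (2) and the result on the fidelity. In Section III C we find when the regularized $k$-outcome divergences equal $\overline D_\alpha^{\rm meas}$, provided that $\alpha\neq1/2$ or the states commute. We then answer the two questions on strict inequalities posed in the Conclusion of [1].

## II. Preliminaries

Throughout, $\varrho,\sigma$ are density operators on a finite-dimensional Hilbert space $\mathcal H$ with $\operatorname{Tr}\varrho\sigma>0$. We write $\varrho_n:=\varrho^{\otimes n}$, and similarly for other states. Powers and logarithms of positive semi-definite (PSD) operators are taken on the support, so $X^0$ is the support projection of $X$. Schatten norms are denoted by $\|\cdot\|_p$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the states, on $\alpha$ and on parameters fixed in advance, but not on $n$, $k$ or the measurement.

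For PSD operators $X,Y$, a POVM $M=(M_i)_i$ and $\beta\in(0,1)$, let

$$
Q_\beta^M(X\|Y):=\sum_i(\operatorname{Tr}XM_i)^\beta(\operatorname{Tr}YM_i)^{1-\beta},\qquad
Q^*_\beta(X\|Y):=\|X^{1/2}Y^{\theta/2}\|_{2\beta}^{2\beta},\qquad\theta:=\frac{1-\beta}\beta .
$$

The letter $\theta$ always refers to the order under discussion. By Hölder's inequality, merging outcomes cannot decrease $Q^M_\beta$. We use the following known facts.

**Lemma II.1.** Let $X,Y$ be PSD.

1. The function $p\mapsto\operatorname{Tr}(X^{p/2}Y^pX^{p/2})^{1/p}$ is increasing on $(0,\infty)$, and strictly so unless $XY=YX$ [14].
2. For $\beta\in(0,1)$, the function $X\mapsto\operatorname{Tr}X^\beta$ is monotone, strictly concave and subadditive [15].
3. If $0\le K\le I$ and $0<p\le1$, then $KY^pK\le(KYK)^p$ [16].
4. If $P_1,\dots,P_N$ are projections with sum $I$, then $X\le N\sum_iP_iXP_i$ [17].
5. For $\beta\in(0,1)$ there is a projection $T$ with $\operatorname{Tr}X(I-T)+\operatorname{Tr}YT\le\operatorname{Tr}X^\beta Y^{1-\beta}$ [18].
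6. The fidelity $F(X,Y):=\|X^{1/2}Y^{1/2}\|_1$ equals $\min_MQ^M_{1/2}(X\|Y)$, and the minimum is attained by an orthonormal basis [19].

On the support of $\sigma$, define

$$
A_\beta:=\sigma^{\theta/2}\varrho\,\sigma^{\theta/2},\qquad\omega_\beta:=e^{-\psi(\beta)}A_\beta^\beta,\qquad H:=\log\sigma .
$$

Thus $\omega_\beta$ is a state. The support of $\varrho^{1/2}\sigma^u\varrho^{1/2}$ does not depend on $u\in\mathbb R$. Hence $A_\beta$ has constant rank, and $f(\beta,u):=\log\operatorname{Tr}(\varrho^{1/2}\sigma^u\varrho^{1/2})^\beta$ is real analytic.

We call $(\varrho,\sigma)$ *degenerate* if

$$
\sigma^0\varrho\,\sigma^0=\lambda\sigma P\tag{3}
$$

for some $\lambda>0$ and some projection $P\le\sigma^0$ commuting with $\sigma$. Unequal states with equal supports never form a degenerate pair.

**Lemma II.2.** For $\beta\in(0,1)$ we have $\beta\psi'(\beta)-\psi(\beta)=\operatorname{Tr}\omega_\beta(\log\omega_\beta-H)$. Moreover, $\psi''(\beta)\ge0$, with equality if and only if $(\varrho,\sigma)$ is degenerate.

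*Proof.* Let $A=A_\beta=\sum_aaP_a$ be the spectral decomposition, including the zero eigenvalue if there is one, and let $H_0:=\sum_aP_aHP_a$. We have $dA/d\beta=-(HA+AH)/(2\beta^2)$. As the rank is constant, the usual formulas for derivatives of matrix functions [15] apply. They give

$$
\frac d{d\beta}\operatorname{Tr}A^\beta=\operatorname{Tr}A^\beta(\log A-H/\beta),
$$

which is the first assertion. Differentiating once more gives

$$
\psi''(\beta)=\operatorname{Var}_{\omega_\beta}(\log A-H_0/\beta)+\frac{e^{-\psi(\beta)}}{2\beta^3}\sum_{a\ne b}\frac{(a^\beta-b^\beta)(a+b)}{a-b}\|P_aHP_b\|_2^2,
$$

where $\operatorname{Var}_\omega X:=\operatorname{Tr}\omega X^2-(\operatorname{Tr}\omega X)^2$. Both terms are non-negative. They both vanish exactly when $A$ commutes with $\sigma$ and $A=\lambda\sigma^{1/\beta}A^0$ for some $\lambda>0$. This is (3). ∎

Let $m:=1$ if $\sigma^0\varrho\sigma^0$ commutes with $\sigma$, and $m:=\sqrt n$ otherwise. Put

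$$
Z_n(\beta):=m^{1-\beta}e^{n\psi(\beta)},\qquad\ell_n(\beta):=n\psi'(\beta)-\log m .
$$

For $t,j\in\mathbb Z$, let $S_t$ be the spectral projection of $\sigma_n$ for $(e^{t-1},e^t]$, and let $\Pi_{t,j}$ be that of $S_t\varrho_nS_t$ for $(e^{t+j-1},e^{t+j}]$. At most $Cn$ of the $S_t$ are non-zero.

**Lemma II.3.** Uniformly for $\beta$ in compact subsets of $(0,1)$,

$$
\sum_{t,j}e^{t+\beta j}\operatorname{Tr}\Pi_{t,j}\le CZ_n(\beta).
$$

*Proof.* With $B_t:=\varrho_n^{1/2}S_t\sigma_n^\theta\varrho_n^{1/2}$, the left side is at most

$$
e^\beta\sum_te^{(1-\beta)t}\operatorname{Tr}(S_t\varrho_nS_t)^\beta\le e\sum_t\operatorname{Tr}B_t^\beta .
$$

If $A_\beta$ commutes with $\sigma$, the last sum is $e^{n\psi(\beta)}$, and we are done.

Otherwise let $\mu:=\partial_uf(\beta,\theta)/\beta$ and $\pi_t:=\exp\big(-|t-n\mu|/(\theta\sqrt n)\big)$. Then $\sum_t\pi_t\le C\sqrt n$, and concavity gives

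$$
\sum_t\operatorname{Tr}B_t^\beta=\sum_t\pi_t\operatorname{Tr}(\pi_t^{-1/\beta}B_t)^\beta\le\Big(\sum_t\pi_t\Big)^{1-\beta}\operatorname{Tr}\Big(\sum_t\pi_t^{-\theta}B_t\Big)^\beta .
$$

Also,

$$
\sum_t\pi_t^{-\theta}B_t\le e\sum_\pm e^{\mp\mu\sqrt n}\,\varrho_n^{1/2}\sigma_n^{\theta\pm1/\sqrt n}\varrho_n^{1/2}.
$$

By Lemma II.1(2), the last trace is therefore at most $e\sum_\pm\exp\big(nf(\beta,\theta\pm n^{-1/2})\mp\beta\mu\sqrt n\big)$. Taylor's formula bounds this by $Ce^{n\psi(\beta)}$. ∎

**Lemma II.4.** For $\alpha\in(0,1)$ and $\varepsilon,R>0$ there is a $k$ such that the following holds for all large $n$. Let $X,Y$ be PSD with traces at most $e^{Rn}$, and let the non-zero eigenvalues of $Y$ be at least $e^{-Rn}$. Then some $k$-outcome POVM satisfies

$$
Q_\alpha^M(X\|Y)\le e^{\varepsilon n}Q_\alpha^*(X\|Y)+e^{-n}.
$$

*Proof.* Let $Y_t$ be the spectral projection of $Y$ for $(e^{t-1},e^t]$. At most $2Rn+2$ of these are non-zero. Measure in a basis that diagonalizes all $Y_t$ and all $Y_tXY_t$, and let $p_x,q_x$ be the resulting weights. By concavity,

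$$
\sum_xp_x^\alpha q_x^{1-\alpha}\le\sum_t\operatorname{Tr}(e^{\theta t}X^{1/2}Y_tX^{1/2})^\alpha\le e(2Rn+2)\,Q^*_\alpha(X\|Y).
$$

Merge all $x$ with $p_x\ge e^{R'n}q_x$ into one outcome, and the remaining $x$ with $p_x\le e^{-R'n}q_x$ into another. For a large constant $R'$, these two outcomes contribute at most $e^{-n}$. Merge the rest according to $\log(p_x/q_x)$, using $\lceil4R'/\varepsilon\rceil$ intervals of length $\varepsilon n/2$. This increases their contribution by a factor of at most $e^{\varepsilon n/2}$. ∎

Given $\beta$, let $P_t$ denote the spectral projection of $\omega_\beta^{\otimes n}$ for $(e^{t-1},e^t]$.

**Lemma II.5.** Let $\alpha\in(0,1)$, and assume that $\sigma^0\varrho\sigma^0$ does not commute with $\sigma$. Uniformly for $\beta$ in a neighbourhood of $\alpha$ and for $j\in\mathbb Z$,

$$
\sum_te^{t+j}\operatorname{Tr}(S_tP_{t+j})^2\le C/n .
$$

*Proof.* We work on the support of $\sigma$ and write $\omega=\omega_\beta$. For real $x,x',u,u'$, let

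$$
\chi:=\operatorname{Tr}\sigma^{ix}\omega^{1/2+iu}\sigma^{ix'}\omega^{1/2+iu'}.
$$

We first show that for some $x_0\in(0,1)$, and all $u,u'$,

$$
|\chi|\le e^{-c(x^2+x'^2)},\qquad|x|,|x'|\le x_0.\tag{4}
$$

Since $\omega_\alpha$ does not commute with $H$, its spectrum has a gap containing an interval $[\lambda_-,\lambda_+]$, $0<\lambda_-<\lambda_+$, such that the spectral projection $P$ for $(\lambda_+,\infty)$ satisfies $K:=PHP^\perp\ne0$. By continuity the same holds for $\beta$ near $\alpha$, with $\|K\|_2\ge c$.

Let $X:=\sigma^{ix}\omega^{1/2+iu}\sigma^{ix'}$. Both $X$ and $\omega^{1/2+iu'}$ have Hilbert–Schmidt norm one, and the latter commutes with $P$. Hence

$$
|\chi|^2\le1-\|PXP^\perp\|_2^2-\|P^\perp XP\|_2^2 .
$$

Uniformly in $u$,

$$
PXP^\perp=ixK\omega^{1/2+iu}+ix'\omega^{1/2+iu}K+O(x^2+x'^2).
$$

If $|x'|\ge|x|$, the linear part has Hilbert–Schmidt norm at least $|x'|(\sqrt{\lambda_+}-\sqrt{\lambda_-})\|K\|_2$. If $|x|\ge|x'|$, the same argument applies to $P^\perp XP$. This proves (4).

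Next, choose an integrable function $\varphi(z)=\int\hat\varphi(x)e^{ixz}dx\ge0$ with $\varphi\ge1$ on $[-1,1]$, where $\hat\varphi$ is continuous and supported in $[-x_0,x_0]$. A multiple of $(\sin(x_0z/2)/z)^2$ will do. For $\tau\in(t-1,t]$,

$$
S_t\le F_\tau:=\varphi(\log\sigma_n-\tau),\qquad e^{(t+j-1)/2}P_{t+j}\le G_\tau:=\omega_n^{1/2}\varphi(\log\omega_n-\tau-j).
$$

The quantity $\operatorname{Tr}(FG)^2$ is increasing in each PSD argument. So the sum in the lemma is at most $e\int\operatorname{Tr}(F_\tau G_\tau)^2d\tau$. Expanding in eigenprojections and using the convolution theorem, we get, with $u':=-x-x'-u$,

$$
\int\operatorname{Tr}(F_\tau G_\tau)^2d\tau=2\pi\int\hat\varphi(x)\hat\varphi(x')\hat\varphi(u)\hat\varphi(u')\,e^{-ij(u+u')}\chi^n\,dx\,dx'\,du .
$$

By (4), this is at most $C/n$. ∎

## III. Rényi divergences with $k$ outcomes in finite dimension

### A. Definitions

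For $\alpha\in(0,1)$ and $k\in\mathbb N$, let $Q_\alpha^{(k)}$ be the minimum of $Q_\alpha^M$ over all POVMs with $k$ outcomes, and let $D_\alpha^{(k)}:=\frac1{\alpha-1}\log Q_\alpha^{(k)}$. Then $D_\alpha^{(k)}$ increases with $k$, and it equals $D_\alpha^{\rm meas}$ once $k\ge\dim\mathcal H$ [20]. Following [1], we consider the two regularizations

$$
\overline D_\alpha^{(k)}(\varrho\|\sigma):=\limsup_{n\to\infty}\frac1nD_\alpha^{(k)}(\varrho_n\|\sigma_n),\qquad
\hat D_\alpha^{(k)}(\varrho\|\sigma):=\sup_n\frac1nD_\alpha^{(k)}(\varrho_n\|\sigma_n).
$$

For $k=2$ these are $\overline D_\alpha^{\rm test}$ and $\hat D_\alpha^{\rm test}$. The *loss* is

$$
L_\alpha(n,k):=D_\alpha^{\rm meas}(\varrho_n\|\sigma_n)-D_\alpha^{(k)}(\varrho_n\|\sigma_n)\ge0 .
$$

Since $Q_\alpha^M(\varrho\|\sigma)=Q_{1-\alpha}^M(\sigma\|\varrho)$, each of these quantities at $(\alpha,\varrho,\sigma)$ is $\alpha/(1-\alpha)$ times its value at $(1-\alpha,\sigma,\varrho)$. All results thus transfer to $\alpha<1/2$, and we assume $\alpha\in[1/2,1)$ unless stated otherwise. In this range, by [4] (see also [1, Lemma III.10]),

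$$
\overline D_\alpha^{(k)}\le\hat D_\alpha^{(k)}\le\overline D_\alpha^{\rm meas}:=\lim_{n\to\infty}\frac1nD^{\rm meas}_\alpha(\varrho_n\|\sigma_n)=\frac{\psi(\alpha)}{\alpha-1}.\tag{5}
$$

Let $\alpha':=\alpha$ if $\varrho\sigma=\sigma\varrho$, and $\alpha':=\alpha-1/2$ otherwise. When $\alpha'>0$, put

$$
\Delta(z):=\max\{(1-\alpha)z,\,-\alpha'z\},\qquad\frac1\kappa:=\frac1{1-\alpha}+\frac1{\alpha'} .
$$

Then $\{z:\Delta(z)\le\kappa l\}$ is an interval of length $l$, and (1) reads

$$
\Xi_\alpha=2\pi^2\kappa^2\psi''(\alpha)/(1-\alpha).\tag{6}
$$

By Lemma II.2, $\Xi_\alpha>0$ if and only if $\alpha'>0$ and the pair is non-degenerate. We abbreviate $Z:=Z_n(\alpha)$ and $\ell_*:=\ell_n(\alpha)$.

### B. Analysis of $L_\alpha(n,k)$

We begin with the lower bound on $Q_\alpha^{(k)}$. For a POVM $M$ on $\mathcal H^{\otimes n}$, let $p_i:=\operatorname{Tr}\varrho_nM_i$ and $q_i:=\operatorname{Tr}\sigma_nM_i$, and define

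$$
\Phi_M(\ell):=\sum_{i:\,p_iq_i>0}p_i^\alpha q_i^{1-\alpha}\,e^{-\Delta(\ell-\log(p_i/q_i))}.
$$

Direct substitution shows that

$$
e^{-\alpha\ell}\Phi_M(\ell)=\begin{cases}\sum_i\min\{e^{-\ell}p_i,\ q_i\},&\varrho\sigma=\sigma\varrho,\\[2pt] \sum_i\min\{e^{-\ell}p_i,\ \sqrt{e^{-\ell}p_iq_i}\},&\varrho\sigma\ne\sigma\varrho.\end{cases}\tag{7}
$$

**Lemma III.1.** Assume that $\Xi_\alpha>0$, and let $0<v<\psi''(\alpha)$. There are $\eta,c>0$ such that for all large $n$ and all POVMs $M$,

$$
\Phi_M(\ell_*+y)\ge\frac{cZ}{\sqrt n}\,e^{-y^2/(2nv)},\qquad|y|\le\eta n .
$$

*Proof.* For small $\eta$ we can write $\ell:=\ell_*+y=\ell_n(\beta)$, with $\beta$ in an arbitrarily small interval around $\alpha$ on which $\psi''\ge v$. In the non-commuting case we take this interval inside $(1/2,1)$. Since $y=n(\psi'(\beta)-\psi'(\alpha))$, strong convexity gives

$$
Z_n(\beta)e^{(\alpha-\beta)\ell}=Ze^{-n[\psi(\alpha)-\psi(\beta)-(\alpha-\beta)\psi'(\beta)]}\ge Ze^{-y^2/(2nv)}.
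$$

It therefore suffices to prove, uniformly in $\beta$, that

$$
e^{-\alpha\ell}\Phi_M(\ell)\ge cn^{-1/2}Z_n(\beta)e^{-\beta\ell}.\tag{8}
$$

Give a pair $(a,b)$ of positive eigenvalues of $\omega=\omega_\beta$ and $\sigma$ the probability $a\operatorname{Tr}P_a^\omega P_b^\sigma$, where $P^\omega_a,P_b^\sigma$ are the eigenprojections [12]. The random variable $\log(a/b)$ is bounded uniformly in $\beta$, and has mean $\beta\psi'(\beta)-\psi(\beta)$ by Lemma II.2. Its variance $\operatorname{Var}_\omega(\log\omega-H)$ is continuous in $\beta$. The variance is positive, since otherwise $\omega$ would be a multiple of $\sigma\omega^0$, which implies (3).

By the Berry–Esseen theorem, for large $n$ the sum of $n$ independent copies is within a fixed constant of its mean with probability at least $n^{-1/2}$. Hence there is an integer $j$ with

$$
j=n\big(\beta\psi'(\beta)-\psi(\beta)\big)+O(1),\qquad\Sigma:=\sum_te^{t+j}\operatorname{Tr}S_tP_{t+j}\ge cn^{-1/2}.
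$$

In particular,

$$
\frac{n\psi(\beta)+j}\beta=\ell+\log m+O(1),\qquad me^{-j}\Sigma\ge cn^{-1/2}Z_n(\beta)e^{-\beta\ell}.\tag{9}
$$

Suppose first that the states commute, so that $m=1$. Let $\sigma':=\sigma_n\sum_tS_tP_{t+j}$. On its support, $\varrho_n\sigma_n^{-1}=(e^{n\psi(\beta)}\omega_n\sigma_n^{-1})^{1/\beta}\ge ce^\ell$. Thus $\sigma'\le\sigma_n$ and $\sigma'\le Ce^{-\ell}\varrho_n$. The sum in (7) is then at least $c\operatorname{Tr}\sigma'\ge ce^{-j}\Sigma$, and (8) follows from (9).

Now suppose that they do not commute. There is a constant $C_1$ with

$$
\sum_te^{t+j}\operatorname{Tr}(S_tP_{t+j})^2\le C_1\Sigma/m .
$$

This is trivial if $m=1$, and follows from Lemma II.5 otherwise. Let $\nu:=2C_1/m$, and let $R_t$ be the spectral projection of $P_{t+j}S_tP_{t+j}$ for $(0,\nu]$. Since $\operatorname{Tr}S_t(P_{t+j}-R_t)\le\nu^{-1}\operatorname{Tr}(S_tP_{t+j})^2$, we have

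$$
q:=\nu^{-1}\sum_te^t\operatorname{Tr}S_tR_t\ge\frac{e^{-j}\Sigma}{2\nu}\ge cn^{-1/2}Z_n(\beta)e^{-\beta\ell}.\tag{10}
$$

The operator $Y:=\nu^{-1/2}\sum_tS_tR_t$ satisfies $Y^*Y=\nu^{-1}\sum_tR_tS_tR_t\le I$. So $\sigma':=\sigma_n^{1/2}YY^*\sigma_n^{1/2}\le\sigma_n$, and also $\operatorname{Tr}\sigma'\le q$. Moreover,

$$
F(\varrho_n,\sigma')=\big\|(A_\beta^{\otimes n})^{1/2}\sigma_n^{(1-\theta)/2}Y\big\|_1 .
$$

Pinching by the projections $P_{t+j}$ does not increase the trace norm, and $A_\beta^{\otimes n}\ge e^{(n\psi(\beta)+t+j-1)/\beta}$ on the range of $P_{t+j}$. Hence

$$
\begin{aligned}
F(\varrho_n,\sigma')&\ge\nu^{-1/2}\sum_te^{(n\psi(\beta)+t+j-1)/(2\beta)}\operatorname{Tr}\sigma_n^{(1-\theta)/2}S_tR_t\\
&\ge e^{-1}\nu^{1/2}e^{(n\psi(\beta)+j)/(2\beta)}q\ \ge\ c_1e^{\ell/2}q
\end{aligned}
$$

for a constant $c_1\in(0,1)$. Here we used $\frac1{2\beta}+\frac{1-\theta}2=1$ and (9).

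Put $q_i':=\operatorname{Tr}\sigma'M_i\le q_i$. By Lemma II.1(6) and the arithmetic–geometric mean inequality,

$$
c_1q\le\sum_i\sqrt{e^{-\ell}p_iq_i'}\le\sum_i\Big(\frac{c_1}2q_i'+\frac1{c_1}\min\big\{e^{-\ell}p_i,\sqrt{e^{-\ell}p_iq_i}\big\}\Big).
$$

As $\sum_iq_i'\le q$, the sum in (7) is at least $c_1^2q/2$. Now (10) gives (8). ∎

In both directions we use the following function, which prescribes the spacing of the log-likelihood ratios of the outcomes. For $v,h>0$, let

$$
\Lambda:=\frac{2\pi^2\kappa^2vn}{h^2},\qquad g(y):=\frac1\kappa\Big(\Lambda+\frac{y^2}{2nv}\Big),\qquad\text{so that}\quad\int_{\mathbb R}\frac{dy}{g(y)}=h.\tag{11}
$$

On $J:=[-\eta n,\eta n]$ we have $|g'|\le\eta/(\kappa v)$.

**Proposition III.2.** Assume that $\Xi_\alpha>0$, and let $0<v_-<\psi''(\alpha)$. There are $k_0$ and $c>0$ such that

$$
Q_\alpha^{(k)}(\varrho_n\|\sigma_n)\ge cZ\exp(2\pi^2\kappa^2v_-n/k^2),\qquad n\in\mathbb N,\quad k\ge k_0 .
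$$

*Proof.* Finitely many values of $n$ can be absorbed into $c$, so let $n$ be large. Choose $\varepsilon\in(0,1/2)$ with $v:=(1+3\varepsilon)^2v_-<\psi''(\alpha)$, and take $\eta\le\varepsilon\kappa v$ as in Lemma III.1. Use (11) with $h:=(1+3\varepsilon)k$. We must show that $Q:=Q_\alpha^M(\varrho_n\|\sigma_n)\ge cZe^\Lambda$ for every $k$-outcome POVM $M$.

Integrating Lemma III.1 over $J$ gives $Q\ge cZ$, because $\int\Phi_M=Q/\kappa$. So we may assume that $\Lambda\ge1$.

For $p_iq_i>0$, let $y_i:=\log(p_i/q_i)-\ell_*$ and

$$
J_i:=\{y\in J:\Delta(y-y_i)\le\kappa g(y)\}.
$$

If $J_i$ is non-empty and $g_i:=\max_{J_i}g$, then $J_i$ lies in an interval of length $g_i$. Hence $g\ge(1-\varepsilon)g_i$ on $J_i$, and $\int_{J_i}dy/g\le1+2\varepsilon$. Also, $\int_{\mathbb R\setminus J}dy/g\le4\kappa v/\eta$. For $k\ge k_0$, the set $U:=J\setminus\bigcup_iJ_i$ therefore satisfies $\int_Udy/g\ge\varepsilon k/2$. Its Lebesgue measure is thus at least $\varepsilon k\Lambda/(2\kappa)$.

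By Lemma III.1, for $y\in U$,

$$
cZn^{-1/2}e^\Lambda\le\sum_ip_i^\alpha q_i^{1-\alpha}\,e^{-[\Delta(y-y_i)-\kappa g(y)]}.
$$

The function in brackets is positive on $U$. On each side of $y_i$ within $J$ it is monotone, with slope at least $\kappa/2$ in absolute value. So each exponential has integral at most $4/\kappa$ over $U$. Integrating over $U$ gives $Q\ge cZe^\Lambda k\Lambda/\sqrt n$. Finally, $k\Lambda/\sqrt n\ge k\sqrt{\Lambda/n}$, which is a positive constant. ∎

We turn to the construction of measurements. From now on $\theta=(1-\alpha)/\alpha$. Rescale the states as

$$
r:=Z^{-1}e^{-(1-\alpha)\ell_*}\varrho_n,\qquad s:=Z^{-1}e^{\alpha\ell_*}\sigma_n,\qquad\tilde s:=Z^{-1}e^{\alpha\ell_*}\sum_te^tS_t .
$$

Then $s\le\tilde s\le es$, and $Q^M_\alpha(r\|s)=Q^M_\alpha(\varrho_n\|\sigma_n)/Z$.

Let $(e_x)_{x\in\mathcal X}$ be a union of orthonormal bases of the ranges of the $\Pi_{t,j}$. For $e_x$ in the range of $\Pi_{t,j}$, put $y_x:=j-\ell_*$ and $w_x:=e^{t+\alpha j}/Z$. For any choice of these bases,

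$$
\langle e_x,re_x\rangle\le w_xe^{(1-\alpha)y_x},\qquad\tilde se_x=w_xe^{-\alpha y_x}e_x.\tag{12}
$$

The orthogonal complement of the $e_x$ is spanned by eigenvectors of $\tilde s$ that are annihilated by $r$ or by $\tilde s$.

Fix $v>\psi''(\alpha)$. For small $|u|$, Lemma II.3 gives

$$
\sum_xw_xe^{uy_x}\le Ce^{n[\psi(\alpha+u)-\psi(\alpha)-u\psi'(\alpha)]}\le Ce^{nvu^2/2}.
$$

By Markov's inequality, for all small enough $\eta>0$,

$$
\sum_{x:\,|y_x|\ge y}w_x\le Ce^{-y^2/(2nv)},\qquad0\le y\le\eta n.\tag{13}
$$

The next lemma is where non-commutativity helps. It lets us multiply the $\sigma$-probability of an outcome by a small factor, at the price of dividing its $\varrho$-probability by the same factor.

**Lemma III.3.** For every small enough $\eta>0$ there are $k_1\in\mathbb N$ and $c>0$ such that the following holds for all large $n$. The vectors $e_x$ and a set $\mathcal X_0\subseteq\{x:|y_x|\le\eta n\}$ can be chosen so that $\Pi:=\sum_{x\in\mathcal X_0}|e_x\rangle\langle e_x|$ has these properties.

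1. We have $\operatorname{Tr}(r+\tilde s)\Pi\le Ce^{\eta n}$ and $\|r^{1/2}(I-\Pi)\tilde s^{\theta/2}\|_{2\alpha}\le e^{-cn}$.
2. Let $e^{-4\eta n}\Pi\le E\le\Pi$, where $E=\Pi$ is required if $\varrho\sigma=\sigma\varrho$. Let $N_1,\dots,N_h$ be PSD with sum $\Pi$. Then there is a POVM $(M_i)_{i=1}^{h+k_1}$ whose last $k_1$ outcomes contribute at most $e^{-cn}$ to $Q_\alpha^M(r\|s)$, and whose first $h$ outcomes satisfy

$$
\sqrt{\operatorname{Tr}rM_i}\le\sqrt{\operatorname{Tr}rE^{-1/2}N_iE^{-1/2}}+\varepsilon_i,\qquad
\sqrt{\operatorname{Tr}sM_i}\le\sqrt{\operatorname{Tr}sE^{1/2}N_iE^{1/2}}+\varepsilon_i,
$$

with $\sum_i\varepsilon_i^2\le e^{-4\eta n}$.

*Proof.* Assume first that the states do not commute. By Lemma II.1(1),

$$
\gamma:=\psi(\alpha)-\log\operatorname{Tr}\varrho^\alpha\sigma^{1-\alpha}>0 .
$$

Take $\eta\le(1-\alpha)\gamma/20$ small enough for (13). By Lemma II.1(5), there is a projection $T$ with

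$$
\operatorname{Tr}r(I-T)+\operatorname{Tr}\tilde sT\le e^{1-\gamma n}.\tag{14}
$$

*Choice of $\Pi$.* Choose the $e_x$ to diagonalize each $\Pi_{t,j}T\Pi_{t,j}$, and let

$$
\mathcal X_0:=\{x:|y_x|\le\eta n,\ \langle e_x,Te_x\rangle\le e^{-\gamma n/2}\}.
$$

By (12) and (14), the indices that violate only the second condition have total weight at most $e^{\eta n+\gamma n/2}\operatorname{Tr}\tilde sT\le e^{1+\eta n-\gamma n/2}$. Together with (13), this gives $\sum_{x\notin\mathcal X_0}w_x\le e^{-cn}$. The projection $G:=I-\Pi$ commutes with $\tilde s$. Subadditivity (Lemma II.1(2)) and (12) give

$$
\|r^{1/2}G\tilde s^{\theta/2}\|_{2\alpha}^{2\alpha}=\operatorname{Tr}(r^{1/2}G\tilde s^\theta r^{1/2})^\alpha\le\sum_{x\notin\mathcal X_0}w_x .
$$

The trace bound in part 1 follows from (12) and from (13) with $y=0$. This proves part 1.

*The first $h+1$ outcomes.* At most $Cn^2$ blocks $(t,j)$ meet $\mathcal X_0$. So Lemma II.1(4) gives $\|\Pi T\Pi\|\le Cn^2e^{-\gamma n/2}$. Define

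$$
b:=\Pi TG,\qquad a:=\Pi-b=\Pi(I-T)+\Pi T\Pi .
$$

We have $\|b\|^2\le\|\Pi T\Pi\|$ and $\|b\tilde s^{1/2}\|_2^2\le\operatorname{Tr}\tilde sT$. We also have $\|ar^{1/2}\|_2\le\|(I-T)r^{1/2}\|_2+\|\Pi T\Pi\|\,\|\Pi r^{1/2}\|_2$. Thus, for large $n$,

$$
\|b\|,\ \|b\tilde s^{1/2}\|_2,\ \|ar^{1/2}\|_2\ \le\ \delta:=e^{-\gamma n/5}.\tag{15}
$$

Let $W:=E^{1/2}a+E^{-1/2}b$, and put

$$
M_i:=W^*N_iW\quad(i\le h),\qquad M_{h+1}:=a^*(\Pi-E)a,\qquad\Gamma:=b^*(E^{-1}-\Pi)b .
$$

Expanding and using $a+b=\Pi$, we find

$$
\sum_{i=1}^{h+1}M_i=\Pi+\Gamma.\tag{16}
$$

With $B:=E^{-1/2}-E^{1/2}$, we can write $W=E^{-1/2}-Ba=E^{1/2}+Bb$. The triangle inequality gives the two estimates in part 2, with

$$
\varepsilon_i^2:=\|N_i^{1/2}Bar^{1/2}\|_2^2+\|N_i^{1/2}Bbs^{1/2}\|_2^2,\qquad\sum_i\varepsilon_i^2\le2e^{4\eta n}\delta^2\le e^{-4\eta n}.
$$

By (15) and part 1, $\operatorname{Tr}rM_{h+1}\le\delta^2$ and $\operatorname{Tr}sM_{h+1}\le Ce^{\eta n}$. So the outcome $h+1$ contributes at most $C\delta e^{\eta n}$, which is exponentially small.

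*Completion to a POVM.* We have $\Gamma=G\Gamma G\ge0$. By (15) and part 1,

$$
\|\Gamma\|,\ \operatorname{Tr}\tilde s\Gamma\le e^{4\eta n}\delta^2\le\tfrac12,\qquad\operatorname{Tr}r\Gamma\le Ce^{5\eta n}.
$$

Let $K:=(G-\Gamma)^{1/2}$, so that $G/2\le K^2\le G$, and put $X:=KrK$ and $Y:=K\tilde sK$. Lemma II.1(3), applied on the range of $G$ with the contraction $K^{-1}/\sqrt2$, gives $Y^\theta\le2K\tilde s^\theta K$. Hence

$$
Q^*_\alpha(X\|Y)=\operatorname{Tr}(r^{1/2}KY^\theta Kr^{1/2})^\alpha\le2\|r^{1/2}(G-\Gamma)\tilde s^{\theta/2}\|_{2\alpha}^{2\alpha}.
$$

Since $\theta\le1$ and $\Gamma\le I$, Hölder's inequality and Lemma II.1(1) yield

$$
\begin{aligned}
\|r^{1/2}\Gamma\tilde s^{\theta/2}\|_{2\alpha}^{2\alpha}&\le\|r^{1/2}\Gamma^{1/2}\|_2^{2\alpha}\,\|\Gamma^{\theta/2}\tilde s^{\theta/2}\|_{2/\theta}^{2\alpha}\\
&\le(\operatorname{Tr}r\Gamma)^\alpha(\operatorname{Tr}\tilde s\Gamma)^{1-\alpha}\le Ce^{5\eta n}\delta^{2(1-\alpha)}.
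\end{aligned}
$$

This is exponentially small by the choice of $\eta$. With part 1 and the triangle inequality, we get $Q_\alpha^*(X\|Y)\le e^{-cn}$.

The traces of $X$ and $Y$ are at most $e^{Cn}$. The non-zero eigenvalues of $Y$ are at least half the least non-zero eigenvalue of $\tilde s$, hence at least $e^{-Cn}$. So Lemma II.4 provides a POVM $(M'_l)_l$, with a number of outcomes independent of $n$ and $E$, for which $Q^{M'}_\alpha(X\|Y)$ is exponentially small. By (16), the operators $KM_l'K$ complete $M_1,\dots,M_{h+1}$ to a POVM. Since $s\le\tilde s$, part 2 follows.

If the states commute, take $\mathcal X_0:=\{x:|y_x|\le\eta n\}$ and $M_i:=N_i$. The proof of part 1 and the completion step then apply with $\Gamma=0$. ∎

**Proposition III.4.** Assume that $\alpha'>0$, and let $v_+>\psi''(\alpha)$. There are $k_0$ and $C$ such that

$$
Q_\alpha^{(k)}(\varrho_n\|\sigma_n)\le CZ\exp(2\pi^2\kappa^2v_+n/k^2),\qquad n\in\mathbb N,\quad k\ge k_0 .
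$$

*Proof.* We may again assume that $n$ is large. Choose $v>\psi''(\alpha)$ and $\varepsilon>0$ with $e^{3\varepsilon}v<v_+$. Take $\eta\le\varepsilon\kappa v$ small enough for (13) and Lemma III.3. Define $\Lambda$ and $g$ by (11), with $e^{2\varepsilon}v$ in place of $v$ and with $h:=k-k_1-1$.

Divide $J$ into $h$ intervals, each with $\int dy/g\le1$. Since $|(\log g)'|\le\varepsilon/g$ on $J$, the interval containing $y$ has length at most $e^\varepsilon g(y)$. By the definition of $\kappa$, for each $x\in\mathcal X_0$ one endpoint $u(x)$ of the interval containing $y_x$ satisfies

$$
\Delta(z_x)\le e^\varepsilon\kappa g(y_x)=e^\varepsilon\Lambda+e^{-\varepsilon}\frac{y_x^2}{2nv},\qquad z_x:=y_x-u(x).\tag{17}
$$

For each of the $h+1$ endpoints $u$, let $N_u$ be the projection onto the span of the $e_x$ with $u(x)=u$. Let $E:=\sum_{x\in\mathcal X_0}E_x|e_x\rangle\langle e_x|$, where $E_x:=1$ in the commuting case and $E_x:=\min\{1,e^{z_x/2}\}\ge e^{-\eta n}$ otherwise. In both cases,

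$$
e^{(1-\alpha)z_x}E_x^{-1}+e^{-\alpha z_x}E_x\le2e^{\Delta(z_x)}.
$$

Let $M$ be the $k$-outcome POVM given by Lemma III.3. Apply the inequality $p^\alpha q^{1-\alpha}\le e^{-(1-\alpha)u}p+e^{\alpha u}q$ to the outcome $u$. By (12) and (17),

$$
Q^M_\alpha(r\|s)\le4\sum_{x\in\mathcal X_0}w_xe^{\Delta(z_x)}+4e^{-3\eta n}+e^{-cn}
\le4e^{e^\varepsilon\Lambda}\sum_{x\in\mathcal X_0}w_x\exp\Big(e^{-\varepsilon}\frac{y_x^2}{2nv}\Big)+C .
$$

Integrating the tail bound (13) shows that the last sum is at most $C/(1-e^{-\varepsilon})$. Finally, $e^\varepsilon\Lambda=2\pi^2\kappa^2e^{3\varepsilon}vn/h^2\le2\pi^2\kappa^2v_+n/k^2$ for large $k$. ∎

In the remaining case, $\alpha'=0$, a single outcome can carry almost all of the fidelity.

**Theorem III.5.** If $\varrho\sigma\ne\sigma\varrho$, there are $k_0$ and $c>0$ such that for all $n$,

$$
F(\varrho,\sigma)^n\le Q_{1/2}^{(k_0)}(\varrho_n\|\sigma_n)\le(1+e^{-cn})F(\varrho,\sigma)^n .
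$$

*Proof.* The first inequality is Lemma II.1(6). By the same fact, finitely many $n$ can be handled by enlarging $k_0$. So let $n$ be large, and apply Lemma III.3 with $\alpha=1/2$. Note that $F(r,s)=m^{-1/2}\in[n^{-1/4},1]$.

By Lemma II.1(6) and part 1 of Lemma III.3, the range of $\Pi$ has an orthonormal basis $(f_j)_j$ such that $r_j:=\langle f_j,rf_j\rangle$ and $s_j:=\langle f_j,sf_j\rangle$ satisfy

$$
\sum_j\sqrt{r_js_j}=\|r^{1/2}\Pi s^{1/2}\|_1\le F(r,s)+\|r^{1/2}(I-\Pi)\tilde s^{1/2}\|_1\le F(r,s)+e^{-cn}.
$$

Let $\lambda:=e^{2\eta n}$. Let $\lambda_j$ be the point of $[1/\lambda,\lambda]$ nearest to $\sqrt{r_j/s_j}$, with $\lambda_j:=\lambda$ if $s_j=0$. Then

$$
r_j/\lambda_j\le\sqrt{r_js_j}+r_j/\lambda,\qquad s_j\lambda_j\le\sqrt{r_js_j}+s_j/\lambda .
$$

So $E:=\lambda^{-1}\sum_j\lambda_j|f_j\rangle\langle f_j|$ satisfies $e^{-4\eta n}\Pi\le E\le\Pi$, and

$$
\operatorname{Tr}rE^{-1}\le\lambda F_1,\qquad\operatorname{Tr}sE\le F_1/\lambda,\qquad F_1:=F(r,s)+e^{-cn}+Ce^{-\eta n}.
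$$

Use part 2 of Lemma III.3 with $h=1$ and $N_1=\Pi$. It gives a POVM with $k_1+1$ outcomes such that

$$
Q_{1/2}^M(r\|s)\le\big(\sqrt{\lambda F_1}+\lambda^{-1}\big)\big(\sqrt{F_1/\lambda}+\lambda^{-1}\big)+e^{-cn}\le F(r,s)+2e^{-cn}+Ce^{-\eta n}.
$$

Dividing by $F(r,s)\ge n^{-1/4}$ completes the proof. ∎

We can now prove the main result.

**Theorem III.6.** Let $\varrho,\sigma$ be non-orthogonal states on a finite-dimensional Hilbert space, let $\alpha\in[1/2,1)$, and define $\Xi_\alpha$ by (1). For every $\varepsilon>0$ there are $k_0$ and $C$ such that

$$
\Big|L_\alpha(n,k)-\Xi_\alpha\frac n{k^2}\Big|\le\varepsilon\frac n{k^2}+C,\qquad n\in\mathbb N,\quad k\ge k_0 .
$$

Moreover, $\Xi_\alpha=0$ if and only if either the pair is degenerate, or $\alpha=1/2$ and $\varrho\sigma\ne\sigma\varrho$. In these cases there are $k$ and $c>0$ with $L_\alpha(n,k)\le2e^{-cn}$ for all $n$.

*Proof.* The description of the case $\Xi_\alpha=0$ follows from Lemma II.2.

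Let $\Xi_\alpha>0$. Letting $k\to\infty$ in Propositions III.2 and III.4 shows that $\min_MQ^M_\alpha(\varrho_n\|\sigma_n)$ lies between $cZ$ and $CZ$. The two propositions then give, for $k\ge k_0$,

$$
2\pi^2\kappa^2v_-\frac n{k^2}-C\le(1-\alpha)L_\alpha(n,k)\le2\pi^2\kappa^2v_+\frac n{k^2}+C .
$$

By (6), it remains to take $v_\pm$ close enough to $\psi''(\alpha)$.

If (3) holds, the POVM $(P^{\otimes n},\ \sigma_n^0-P^{\otimes n},\ I-\sigma_n^0)$ gives $Q^M_\alpha=(\lambda^\alpha\operatorname{Tr}\sigma P)^n=e^{n\psi(\alpha)}$. So $L_\alpha(n,3)=0$ by (5). The remaining case is Theorem III.5. ∎

**Corollary III.7.** Assume that $\Xi_\alpha>0$. Then

$$
\lim_{k\to\infty}k^2\big(\overline D^{\rm meas}_\alpha(\varrho\|\sigma)-\overline D^{(k)}_\alpha(\varrho\|\sigma)\big)=\Xi_\alpha .
$$

For any sequence $(k_n)_n$ in $\mathbb N$, the loss $L_\alpha(n,k_n)$ is bounded if and only if $\liminf_nk_n/\sqrt n>0$.

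*Proof.* For the limit, divide the estimate of Theorem III.6 by $n$, and let $n\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. The second assertion follows from the same estimate, together with $L_\alpha(n,k)\ge L_\alpha(n,\max\{k,k_0\})$. ∎

**Remark III.8.** Suppose that $e^{-\varepsilon}\varrho\le\varrho'\le e^\varepsilon\varrho$ and $e^{-\varepsilon}\sigma\le\sigma'\le e^\varepsilon\sigma$. Passing to $(\varrho',\sigma')$ then changes $Q_\alpha^M$ on $n$ copies by a factor of at most $e^{n\varepsilon}$. Hence $\overline D_\alpha^{(k)}$, $\hat D_\alpha^{(k)}$ and $\overline D_\alpha^{\rm meas}$ are continuous on pairs of invertible states. With Corollary III.7, this shows that $k_0$ in Theorem III.5 must diverge as the states approach two unequal, commuting, invertible states.

### C. Analysis of $\overline D_\alpha^{(k)}$ and $\hat D_\alpha^{(k)}$

We now decide when the inequalities in (5) are strict. If $\sigma^0\varrho\sigma^0$ commutes with $\sigma$, let $k_*(\varrho\|\sigma)$ be the number of distinct eigenvalues of $\sigma^{-1/2}\varrho\sigma^{-1/2}$ on the support of $\sigma$, increased by one if $\varrho^0\not\le\sigma^0$. Otherwise, let $k_*(\varrho\|\sigma):=\infty$. For commuting states, $k_*$ counts the values in $[0,\infty]$ of the likelihood ratio.

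The proof of the next lemma follows the approach of [20, Theorem 6], which treats invertible states.

**Lemma III.9.** Assume that $\alpha>1/2$ or $\varrho\sigma=\sigma\varrho$. Then $Q_\alpha^{(k)}(\varrho\|\sigma)=e^{\psi(\alpha)}$ if and only if $k_*(\varrho\|\sigma)\le k$.

*Proof.* If $k_*\le k$, measure the eigenprojections of $\sigma^{-1/2}\varrho\sigma^{-1/2}$ on the support of $\sigma$, together with $I-\sigma^0$. When $\varrho^0\le\sigma^0$, merge the last outcome with any other. This gives $Q^M_\alpha=\operatorname{Tr}A_\alpha^\alpha$.

Conversely, let a $k$-outcome POVM $M$, with probabilities $p_i,q_i$, attain $e^{\psi(\alpha)}$. If the states commute, $M$ acts as a stochastic map on a common eigenbasis. Equality in Hölder's inequality forces each outcome to receive mass from only one value of the likelihood ratio. Hence $k_*\le k$.

Now let $\alpha>1/2$. Both $\psi$ and $k_*$ are invariant under isometries, so by Naimark's theorem we may assume that $M$ is projective. After merging outcomes, we may also assume that the ratios $p_i/q_i\in[0,\infty]$ are defined and distinct.

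Let $X:=\sum_{p_iq_i>0}(p_i/q_i)^\alpha M_i$. Every other $M_i$ annihilates $\varrho$ or $\sigma$, so $\varrho^{1/2}\sigma^{\theta/2}=\varrho^{1/2}X^{-\theta/2}\cdot X^{\theta/2}\sigma^{\theta/2}$. By Hölder's inequality and Lemma II.1(1),

$$
e^{\psi(\alpha)}\le(\operatorname{Tr}\varrho X^{-\theta})^\alpha\big(\operatorname{Tr}(X^{\theta/2}\sigma^\theta X^{\theta/2})^{1/\theta}\big)^{1-\alpha}\le(\operatorname{Tr}\varrho X^{-\theta})^\alpha(\operatorname{Tr}\sigma X)^{1-\alpha}=Q_\alpha^M .
$$

Since $\theta<1$, equality forces $X\sigma=\sigma X$. So the $M_i$ with finite positive ratio commute with $\sigma$. The one with infinite ratio annihilates $\sigma$, and the one with zero ratio is the complement of the others. Thus $\sigma$ and all the $M_i$ have a common eigenbasis $(f_x)_x$, and

$$
\operatorname{Tr}A_\alpha^\alpha\le\sum_x\langle f_x,A_\alpha f_x\rangle^\alpha=\sum_x\langle f_x,\varrho f_x\rangle^\alpha\langle f_x,\sigma f_x\rangle^{1-\alpha}\le Q_\alpha^M .
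$$

Both inequalities are equalities. By strict concavity, $A_\alpha$ is diagonal in this basis, so $\sigma^0\varrho\sigma^0$ commutes with $\sigma$. By the equality case of Hölder's inequality, every ratio $\langle f_x,\varrho f_x\rangle/\langle f_x,\sigma f_x\rangle$ other than $0/0$ is one of the $p_i/q_i$. Hence $k_*\le k$. ∎

**Theorem III.10.** Let $k\ge2$ and $\alpha\in[1/2,1)$, and assume that $\alpha>1/2$ or $\varrho\sigma=\sigma\varrho$. Then:

1. $\overline D_\alpha^{(k)}(\varrho\|\sigma)=\overline D_\alpha^{\rm meas}(\varrho\|\sigma)$ if and only if the pair is degenerate and $k_*(\varrho\|\sigma)\le k$.
2. $\hat D_\alpha^{(k)}(\varrho\|\sigma)=\overline D_\alpha^{\rm meas}(\varrho\|\sigma)$ if and only if $k_*(\varrho\|\sigma)\le k$.

In particular, for non-commuting states with $\varrho^0\le\sigma^0$ and for $\alpha\in(1/2,1)$, both regularizations are strictly smaller than $\overline D_\alpha^{\rm meas}$ for every $k$.

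*Proof.* For a degenerate pair, $k_*(\varrho_n\|\sigma_n)=k_*(\varrho\|\sigma)\le3$ for all $n$. So both conditions are sufficient by Lemma III.9.

For a non-degenerate pair, $\overline D^{(k)}_\alpha<\overline D^{\rm meas}_\alpha$ by Corollary III.7 and monotonicity in $k$. To finish part 1, it remains to exclude equality when (3) holds, $k=2$ and $k_*=3$. In this case $p:=\operatorname{Tr}\varrho P<1$ and $q:=\operatorname{Tr}\sigma P<1$, and $e^{\psi(\alpha)}=p^\alpha q^{1-\alpha}$.

Suppose that along a subsequence, tests $T_n$ attain $e^{n\psi(\alpha)+o(n)}$. Exchanging the two outcomes if needed, assume that $\operatorname{Tr}\sigma_nT_n\le1/2$. Considering the outcome $I-T_n$, and then the outcome $T_n$, we get

$$
\operatorname{Tr}\varrho_n(I-T_n)\le e^{o(n)}(pq^\theta)^n,\qquad\operatorname{Tr}\sigma_nT_n\le e^{o(n)}(p^{1/\theta}q)^n .
$$

If $\alpha=1/2$, the states commute. Then the sum of these two errors is at least $\min\{p,q\}^n$, which is a contradiction. If $\alpha>1/2$, apply Lemma II.1(6) to $\varrho_n$ and $(\sigma P)^{\otimes n}$ to get

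$$
(pq)^{n/2}\le\sqrt{\operatorname{Tr}\sigma_nT_n}+\sqrt{q^n\operatorname{Tr}\varrho_n(I-T_n)} .
$$

Since $0<\theta<1$, both terms on the right are exponentially smaller than the left side. This contradiction proves part 1.

For part 2, suppose that $\hat D^{(k)}_\alpha=\overline D_\alpha^{\rm meas}$. As observed in [1, Lemma III.35], either $\overline D^{(k)}_\alpha=\hat D^{(k)}_\alpha$, or the supremum is attained at some $n$. In the first case, part 1 applies. In the second, Lemma III.9 gives $k_*(\varrho_n\|\sigma_n)\le k$. Then $(\sigma^0\varrho\sigma^0)^{\otimes n}$ commutes with $\sigma_n$, and taking a partial trace shows that $\sigma^0\varrho\sigma^0$ commutes with $\sigma$. A tensor power of a non-zero PSD operator has at least as many distinct eigenvalues as the operator itself. Hence $k_*(\varrho\|\sigma)\le k_*(\varrho_n\|\sigma_n)\le k$. ∎

For $k=2$ and commuting states, this recovers the equality conditions of [1, Corollary III.23 and Theorem III.43], without the support assumption of the latter. We can now answer the questions in the Conclusion of [1].

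**Corollary III.11.** Let $\alpha\in(0,1)$.

1. A non-commuting pair with $\overline D_\alpha^{\rm test}<\hat D_\alpha^{\rm test}=\overline D_\alpha^{\rm meas}$ exists if and only if $\alpha=1/2$.
2. There are both commuting and non-commuting pairs with $\overline D_\alpha^{\rm test}<\hat D_\alpha^{\rm test}<\overline D_\alpha^{\rm meas}$.

*Proof.* By symmetry, assume that $\alpha\ge1/2$.

For part 1, let $\alpha>1/2$, and suppose that a non-commuting pair has $\hat D_\alpha^{\rm test}=\overline D_\alpha^{\rm meas}$. Then $k_*\le2$. As $\sigma^0\varrho\sigma^0$ commutes with $\sigma$ and $\varrho$ does not, we have $\varrho^0\not\le\sigma^0$. So $\sigma^0\varrho\sigma^0$ is a multiple of $\sigma$. The pair is thus degenerate, and $\overline D_\alpha^{\rm test}=\overline D_\alpha^{\rm meas}$ by Theorem III.10.

For $\alpha=1/2$, take $0<x<1$ and

$$
\varrho=\frac12\begin{pmatrix}1+x&0\\0&1-x\end{pmatrix},\qquad\sigma=\frac12\begin{pmatrix}1&x\\x&1\end{pmatrix}.
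$$

By Lemma II.1(6), $\hat D_{1/2}^{\rm test}=\overline D_{1/2}^{\rm meas}=-\log F(\varrho,\sigma)^2=-\log\frac{1+(1-x^2)}2$. By [1, Corollary III.31], $\overline D_{1/2}^{\rm test}=-\log\min_{0\le t\le1}\operatorname{Tr}\varrho^t\sigma^{1-t}$. By symmetry and convexity, the minimum is at $t=1/2$. So $\overline D_{1/2}^{\rm test}=-\log\frac{1+\sqrt{1-x^2}}2$, which is strictly smaller.

For part 2, start with $\varrho=\operatorname{diag}(\frac12,\frac14,\frac14)$ and $\sigma=I/3$. This pair is non-degenerate with $k_*=2$, so $\overline D_\alpha^{\rm test}<\hat D_\alpha^{\rm test}$. By Remark III.8, this inequality survives a small diagonal perturbation with $k_*=3$. For the perturbed pair, Theorem III.10 also gives $\hat D_\alpha^{\rm test}<\overline D_\alpha^{\rm meas}$. Both inequalities survive a further small perturbation that makes the states non-commuting. ∎

## IV. Conclusion

For non-orthogonal states in finite dimension and $\alpha\in(0,1)$, exactly one of two things happens. Either a fixed number of outcomes attains the measured Rényi divergence of $n$ copies up to an exponentially small error, or order $\sqrt n$ outcomes are necessary and sufficient for a bounded error. In the second case, the loss is asymptotic to $\Xi_\alpha n/k^2$ whenever $k\to\infty$ with $k=o(\sqrt n)$. For $\alpha\ge1/2$, non-commutativity replaces the factor $\alpha^2$ in this constant by $(2\alpha-1)^2$.

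We have not determined the least number of outcomes for which Theorem III.5 holds. Accordingly, Theorem III.10 does not cover non-commuting states at $\alpha=1/2$. It also remains open here whether the loss converges when $k/\sqrt n$ tends to a positive limit, and whether the results extend to normal states on von Neumann algebras.

## References

[1] M. Mosonyi and F. Hiai, *Test-measured Rényi divergences*, IEEE Trans. Inf. Theory 69 (2023); arXiv:2201.05477.

[2] F. Hiai and D. Petz, *The proper formula for relative entropy and its asymptotics in quantum probability*, Commun. Math. Phys. 143 (1991).

[3] M. Mosonyi and T. Ogawa, *Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies*, Commun. Math. Phys. 334 (2015).

[4] M. Hayashi and M. Tomamichel, *Correlation detection and an operational interpretation of the Rényi mutual information*, J. Math. Phys. 57 (2016).

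[5] R. Salzmann and N. Datta, *Interpolating between symmetric and asymmetric hypothesis testing*, preprint (2021).

[6] K. Ji and B. Regula, *Beyond Hoeffding and Chernoff: Trading conclusiveness for advantages in quantum hypothesis testing*, arXiv:2510.07601.

[7] H.-C. Cheng and P.-C. Liu, *Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics*, arXiv:2606.06246.

[8] A. Grootveld and M. M. Wilde, *Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors*, arXiv:2612.22836.

[9] H. V. Poor, *Fine quantization in signal detection and estimation*, IEEE Trans. Inf. Theory 34 (1988).

[10] A. Pensia, V. Jog and P.-L. Loh, *Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities*, arXiv:2206.02765.

[11] M. Tomamichel and M. Hayashi, *A hierarchy of information quantities for finite block length analysis of quantum tasks*, IEEE Trans. Inf. Theory 59 (2013).

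[12] M. Nussbaum and A. Szkoła, *The Chernoff lower bound for symmetric quantum hypothesis testing*, Ann. Statist. 37 (2009).

[13] G. Jaeger and A. Shimony, *Optimal distinction between two non-orthogonal quantum states*, Phys. Lett. A 197 (1995).

[14] H. Araki, *On an inequality of Lieb and Thirring*, Lett. Math. Phys. 19 (1990); F. Hiai, *Equality cases in matrix norm inequalities of Golden–Thompson type*, Linear Multilinear Algebra 36 (1994).

[15] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[16] F. Hansen, *An operator inequality*, Math. Ann. 246 (1980).

[17] M. Hayashi, *Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing*, J. Phys. A 35 (2002).

[18] K. M. R. Audenaert et al., *Discriminating states: The quantum Chernoff bound*, Phys. Rev. Lett. 98 (2007).

[19] C. A. Fuchs and C. M. Caves, *Mathematical techniques for quantum communication theory*, Open Syst. Inf. Dyn. 3 (1995).

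[20] M. Berta, O. Fawzi and M. Tomamichel, *On variational expressions for quantum relative entropies*, Lett. Math. Phys. 107 (2017).
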